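# The Solution Graph of Lemke's Method—a Direct Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be a square matrix with no zero principal minor, and let $d$ be a vector such that $M_{JJ}^{-1}d_J$ has no zero element for any nonempty index set $J$. Broyden showed that, for every $q$, the solutions of the linear complementarity problems LCP$(q+\vartheta d,M)$ form a graph. Its nodes are the degenerate solutions, and the arcs leaving a node correspond to the solutions of two auxiliary problems involving a Schur complement of $M$. A short proof of this theorem is given, in which the arcs and the auxiliary solutions are seen to be indexed by the same family of sets. The proof treats all patterns of degeneracy together and needs no preliminary theorem about the auxiliary problems, whose nondegeneracy follows as a corollary.

## 1. INTRODUCTION

Given a real $n\times n$ matrix $M$ and a vector $q$, the *linear complementarity problem* LCP$(q,M)$ asks for a vector $x$ satisfying

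$$w=Mx+q,\qquad x\geqslant 0,\qquad w\geqslant 0,\qquad x^Tw=0. \tag{1}$$

Lemke's method [8] replaces $q$ by $q+\vartheta d$ and follows a solution as the scalar $\vartheta$ varies. When several variables reach zero at once, the continuation may be ambiguous. The customary remedy is lexicographic perturbation, as in Eaves [5]. Broyden [1] instead described the unperturbed solution set. His principal theorem [1, Theorem 3] states that, under a nondegeneracy condition on $M$ and $d$, this set is a graph whose branching at each node is governed by two auxiliary LCPs.

Broyden's proof begins with two preliminary theorems, which show that the auxiliary problems inherit nondegeneracy, first for the matrix and then for the vector. He next constructs an arc from each auxiliary solution. A separate converse argument, in which the changes in both $x$ and $\vartheta$ must be small, recovers an auxiliary solution from each nearby solution. Three further theorems cover the cases in which some blocks are absent. The same local reduction to a Schur complement appears in sensitivity analysis (see Robinson [11], Gowda and Pang [7], and [4, Chapter 7]). It can replace the two middle steps, but the assertions about degeneracy then still need an argument of their own.

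We dispense with both the local reduction and the preliminary theorems. Each complementary basis determines a line, and the hypothesis says that no basic variable is constant along it. This identifies all the nodes and arcs at once. Whether a line carries an arc out of a given node is decided by the signs of its slopes, and the same signs decide whether it yields an auxiliary solution.

The tools are classical. Complementary bases and their cones were studied by Murty [9]. The set of parameter values on which a basis is feasible is the usual starting point for parametric LCPs; see [10, Chapter 5] and Columbano, Fukuda, and Jones [3]. Lemma 1 below merely puts Broyden's hypothesis into a familiar form, used for instance in [6]. The theorem and the auxiliary problems are Broyden's, and our contribution is the shorter argument. We have not met it elsewhere, although we have not been able to consult his later paper on degeneracy [2].

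NOTE. Subscripts that are subsets of $\{1,\dots,n\}$ select subvectors and submatrices. These sets may be empty, in which case the corresponding terms are omitted. Inequalities between vectors hold elementwise. No result from the literature is used in the proofs.

## 2. COMPLEMENTARY LINES AND THE AUXILIARY PROBLEMS

We use the terminology of [1]. The *support* of $x$ is $S(x)=\{i\mid x_i>0\}$. A solution of (1) is *degenerate* if $x_i=w_i=0$ for some $i$. A matrix is *nondegenerate* if none of its principal minors is zero.

DEFINITION. LCP$(d,M)$ is *nondegenerate* if $M$ is nondegenerate and $M_{JJ}^{-1}d_J$ has no zero element for any nonempty $J$.

Say that a pair of vectors $(x,w)$, of any signs, has *type* $J$ if

$$x_i=0\quad (i\notin J),\qquad w_i=0\quad (i\in J).$$

For such a pair, one of $x_i,w_i$ is zero and the other equals $(x+w)_i$. Hence a pair of type $J$ satisfying $w=Mx+r$ solves LCP$(r,M)$ exactly when $x+w\geqslant0$. It is a nondegenerate solution exactly when $x+w>0$, and then $S(x)=J$. Conversely, every solution of an LCP has type $S(x)$.

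Let $M$ be nondegenerate. For each $r$ and $J$, the equation $w=Mx+r$ has exactly one solution of type $J$. It is determined by $x_J=-M_{JJ}^{-1}r_J$ and is linear in $r$. Denote the solution for $r=d$ by $(u^J,y^J)$, and put

$$b^J=u^J+y^J.$$

Taking $r=q+\vartheta d$, we see that the pairs $(x,\vartheta)$ for which $(x,w)$ has type $J$ form a line $L_J$, parametrized by $\vartheta$. On this line, adding $\varepsilon$ to $\vartheta$ adds $\varepsilon u^J$ to $x$ and $\varepsilon b^J$ to $x+w$.

LEMMA 1. *If* LCP$(d,M)$ *is nondegenerate, then no $b^J$ has a zero element.*

*Proof.* If $b^J_i=0$, then $u^J_i=y^J_i=0$, so $(u^J,y^J)$ also has type $I=J\cup\{i\}$. Thus $M_{II}^{-1}d_I=-u^J_I$ has a zero element, contrary to hypothesis. ∎

Now let $x^0$ be a degenerate solution of LCP$(q+\vartheta_0d,M)$, with $w^0=Mx^0+q+\vartheta_0d$. Partition the indices into

$$\alpha=S(x^0),\qquad \beta=\{i\mid x^0_i=w^0_i=0\},\qquad \gamma=S(w^0).$$

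The *auxiliary problems* of this solution are LCP$(h,G)$ and LCP$(-h,G)$, where

$$G=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta},\qquad h=d_\beta-M_{\beta\alpha}M_{\alpha\alpha}^{-1}d_\alpha. \tag{2}$$

## 3. THE NODES AND ARCS OF THE SOLUTION GRAPH

A *point* is a pair $(x,\vartheta)$ such that $x$ solves LCP$(q+\vartheta d,M)$. Two points are *alike* if they have the same $S(x)$ and the same $S(w)$. A point is a *node* if it has a neighborhood containing no other point like it. Otherwise it *lies on an arc*, and that *arc* is the set of all points like it. An arc *emanates* from any node $(x^0,\vartheta_0)$ in its closure. It does so *in direction* $\sigma=\pm1$ if $\sigma(\vartheta-\vartheta_0)>0$ throughout the arc.

The notions of node and arc are those of [1], where they are credited to Wetterling. A remark on their wording follows the proof.

THEOREM 1 (Broyden). *Let* LCP$(d,M)$ *be nondegenerate and let $q$ be arbitrary. Then*

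(a) *every degenerate point is a node and every nondegenerate point lies on an arc; each arc consists of nondegenerate points and is an open interval, possibly unbounded, of a line parametrized by $\vartheta$;*

(b) *for each node $(x^0,\vartheta_0)$ and each $\sigma=\pm1$, the arcs emanating from the node in direction $\sigma$ are in one-to-one correspondence with the solutions $v$ of* LCP$(\sigma h,G)$*, with $x_\beta=|\vartheta-\vartheta_0|\,v$ on the arc corresponding to $v$.*

*Proof.* (a) Take any point and let $J=S(x)$. All points like it lie on $L_J$. If it is degenerate, one fixed element of $x+w$ vanishes at all these points. By Lemma 1 this element vanishes only once on $L_J$, so the point is a node. If it is nondegenerate, the points like it are exactly those of

$$A_J=\{(x,\vartheta)\in L_J\mid x+w>0\},$$

which is an open interval of $L_J$. The arcs are therefore the nonempty sets $A_J$. They are distinct, since $S(x)=J$ on $A_J$.

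(b) The set $A_J$ is an arc emanating from the node in direction $\sigma$ if and only if the node lies on $L_J$ and $x^0+w^0+\varepsilon\sigma b^J>0$ for all small $\varepsilon>0$. Since $x^0+w^0$ is zero on $\beta$ and positive elsewhere, these two conditions read

$$J=\alpha\cup K\ \text{ with }K\subseteq\beta,\qquad \sigma b^J_\beta>0. \tag{3}$$

We show that the same sets index the solutions of LCP$(\sigma h,G)$. Let $K\subseteq\beta$ and $J=\alpha\cup K$. A pair $(u,y)$ of type $J$ has $u_\gamma=0$ and $y_\alpha=0$. By (2), rows $\alpha$ and $\beta$ of $y=Mu+\sigma d$ are then equivalent to

$$u_\alpha=-M_{\alpha\alpha}^{-1}(M_{\alpha\beta}u_\beta+\sigma d_\alpha),\qquad y_\beta=Gu_\beta+\sigma h, \tag{4}$$

and rows $\gamma$ merely define $y_\gamma$. So the type $K$ solutions of the second equation in (4) are precisely the restrictions to $\beta$ of the type $J$ solutions of $y=Mu+\sigma d$. There is therefore exactly one, namely $\sigma(u^J_\beta,y^J_\beta)$.

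This pair solves LCP$(\sigma h,G)$ if and only if $\sigma b^J_\beta\geqslant0$, which by Lemma 1 is equivalent to (3). In that case $v=\sigma u^J_\beta$ has support $K$, so different sets give different solutions. Every solution arises in this way, since it has some type $K$. Finally, on $A_J$ we have $x_\beta=(\vartheta-\vartheta_0)u^J_\beta=|\vartheta-\vartheta_0|\,v$. ∎

Since $\alpha$ and $\gamma$ may be empty, this proves Theorems 4–6 of [1] together with its Theorem 3. The proof also gives slightly more than was stated in (a): a degenerate point is the only point with its pair of supports, however far away one looks.

In the printed definitions of [1], two points are distinguished by their vectors $x$ alone, whereas we compare the pairs $(x,\vartheta)$. Degenerate points are nodes on either reading, and the readings agree on every $A_J$ with $J\neq\emptyset$, because $u^J\neq0$ there. They differ only on $A_\emptyset$, where $x=0$. This set contains the initial ray of Lemke's method, and it must count as an arc for Broyden's correspondence to hold. For example, if $n=1$, $M=d=1$, and $q=0$, it is the branch that corresponds to the solution $v=0$ of LCP$(h,G)$.

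Condition (3) is easy to apply. Let $q=0$, so that the origin is a node with $\beta=\{1,\dots,n\}$. If $M$ is minus the identity and $d$ is the vector of ones, then $b^J=d$ for every $J$. Thus $2^n$ arcs leave the origin with $\vartheta$ increasing, and none with $\vartheta$ decreasing. If instead

$$M=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\qquad d=\begin{bmatrix}1\\-1\end{bmatrix},$$

the four vectors $b^J$ are $d$, $d/2$, $d/2$, and $d/3$. Each has mixed signs, so the origin is an isolated node.

## 4. THE NONDEGENERACY CONDITION

Recursive applications of Theorem 1, such as those in [1, Section 4], require the auxiliary problems to satisfy its hypothesis. Broyden establishes this before his main theorem. Here it can be read off afterwards.

COROLLARY. *If* LCP$(d,M)$ *is nondegenerate, then so are both auxiliary problems of every node.*

*Proof.* Let $K\subseteq\beta$ be nonempty and put $J=\alpha\cup K$. The uniqueness noted after (4) says that the square system $G_{KK}v_K=-\sigma h_K$ has the single solution $v_K=\sigma u^J_K=\sigma b^J_K$. Hence $G_{KK}$ is nonsingular, and by Lemma 1 the vector $G_{KK}^{-1}h_K$ has no zero element. ∎

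For a nondegenerate matrix, the condition on $d$ cannot be weakened if Theorem 1 is to hold for every $q$.

THEOREM 2. *Let $M$ be nondegenerate, and suppose that $M_{JJ}^{-1}d_J$ has a zero element for some $J$. Then, for some $q$, there is an arc consisting of degenerate points.*

*Proof.* Choose $i\in J$ with $u^J_i=0$. Let $x^0$ be the indicator vector of $J\setminus\{i\}$, let $w^0$ be that of the complement of $J$, and put $q=w^0-Mx^0$. For all small $|\vartheta|$, the vectors $x=x^0+\vartheta u^J$ and $w=w^0+\vartheta y^J$ solve LCP$(q+\vartheta d,M)$ and have the same supports as $x^0$ and $w^0$. Thus $(x^0,0)$ lies on an arc, and $x_i=w_i=0$ throughout that arc. ∎

## 5. CONCLUSIONS AND OUTLOOK

When LCP$(d,M)$ is nondegenerate, the structure of the solution graph comes from the fact that every basic variable has nonzero slope on every complementary line. A degenerate solution is then fixed by any one of its vanishing basic variables. Moreover, the weak inequalities that define an auxiliary solution coincide with the strict inequalities that define an arc.

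The argument does not cover matrices with a zero principal minor, such as those arising from bimatrix games. For these, the set $L_J$ need not be a line parametrized by $\vartheta$, and a description of the solution set must allow cells of higher dimension. Nor does it give an efficient way to find the arcs at a node, since (3) involves $2^{|\beta|}$ sets, and the first example of Section 3 shows that all of them may occur.

## REFERENCES

1. C. G. Broyden, Lemke's method—a recursive approach, *Linear Algebra Appl.* 136:257–272 (1990).
2. C. G. Broyden, On degeneracy in linear complementarity problems, *Linear Algebra Appl.* 143:99–110 (1991).
3. S. Columbano, K. Fukuda, and C. N. Jones, An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices, arXiv:0807.2318, 2008.
4. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
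5. B. C. Eaves, The linear complementarity problem, *Management Sci.* 17:612–634 (1971).
6. B. Gärtner and M. Sprecher, A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, arXiv:1112.0217, 2011.
7. M. S. Gowda and J.-S. Pang, On solution stability of the linear complementarity problem, *Math. Oper. Res.* 17:77–83 (1992).
8. C. E. Lemke, Bimatrix equilibrium points and mathematical programming, *Management Sci.* 11:681–689 (1965).
9. K. G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, *Linear Algebra Appl.* 5:65–108 (1972).
10. K. G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.
11. S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5:43–62 (1980).
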